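# MIXTURE COST OF EXACT GENERATION IN FEW PARALLEL ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Masked diffusion models save sequential steps by writing many tokens independently in each round. Dependence then reaches the output either through the context left by earlier rounds or through a random index shared by all positions. We study how these resources trade against each other when the output must equal the target exactly. With one round, some binary targets of length $L$ need $2^{L-1}$ mixture components, and the direct construction saves only a factor of two per additional round. We prove that rounds divide the exponent. For $T\le L^{3/4}$, every distribution over a fixed alphabet is an exact mixture of $\exp(O(L/T^{1/4}))$ samplers with $T$ rounds each. Nothing is assumed about its support, its dependence, or the sizes of its probabilities. Conversely, a weakly coupled spin glass requires $\exp(\Omega(L/\sqrt T))$ components, even with arbitrary heads and adaptive reveal orders. The worst-case shared randomness per token therefore decays polynomially in the number of rounds, and more slowly than the path error of the standard sampler. The optimal power, which lies between one quarter and one half, is left open.

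## 1 Introduction

A masked diffusion model fills in a sequence over several rounds, drawing the tokens of each round independently given those already visible (Austin et al., 2021; Sahoo et al., 2024). Tokens written together cannot react to one another. One remedy is to use more rounds. Another is to let every position read a common random variable, as in mixture distillation and stochastic mask states (Hayakawa et al., 2024; Yoo et al., 2026). Either resource suffices for exact generation when it is unlimited. A few-step generator has a limited supply of both, so what it can represent depends on their exchange rate.

Most analyses measure average error. With exact conditional marginals and a random order, $T$ rounds give relative entropy $O(L\log q/T)$ on $L$ tokens from an alphabet of size $q$ (Li & Cai, 2025; Lavenant & Zanella, 2025). This bound does not say how much shared randomness would remove the error. Anonymous (2026) compares the two resources for independent correlated pairs, where exact generation takes either $2^{\lfloor L/2\rfloor}$ product components or two rounds in a suitable order. Other structured targets have also been treated (Huang, 2026; Zhang & Alanwar, 2026). For a general target, the only bound we know is $q^{L-T}$ components: the index fixes $L-T$ tokens, and the rest are drawn one at a time. For binary tokens and one round this is optimal (Montúfar, 2013). It has thus been unclear whether a few rounds help substantially without special structure.

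In this paper, we show that they always do. Let $K_T(p)$ be the least number of $T$-round samplers whose mixture is exactly $p$. For large $L$ and $1\le T\le L^{3/4}$, we prove

$$\frac{cL}{T^{1/2}}\;\le\;\max_p\,\log K_T(p)\;\le\;\frac{C_qL}{T^{1/4}}. \tag{1}$$

In particular, for every $\varepsilon>0$, a number of rounds independent of $L$ reduces the count to $e^{\varepsilon L}$. The difficulty is that each weighted component must lie below the target at every string, including strings that it almost never produces. Our contributions are the following.

(i) We construct, for every target, one $T$-round sampler that exceeds it nowhere by more than a factor $\exp(O(L/T^{1/4}))$. This gives exact generation from a shared index whose law does not depend on the target.

(ii) We strengthen this to a finite exact mixture, with a component count that is uniform over all targets.

(iii) We prove the lower bound in (1). It also applies to the entropy of the shared index, and it shows that the $1/T$ rate of average error does not extend to exact generation.

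## 2 Preliminaries

**Samplers and Mixtures.** The target $p$ is a law on $[q]^L$, with $q\ge2$. A *$T$-round sampler* starts with all positions masked. In each round it chooses a batch $D$ of masked positions and a law $r_i$ on $[q]$, called a head, for each $i\in D$. These choices are deterministic functions of the history. It draws the batch from $\bigotimes_{i\in D}r_i$ and never revises it. All positions are revealed after at most $T$ rounds.

A sampler is a decision tree whose nodes are the partial assignments reached between rounds with positive probability. Different leaves are different strings, and the probability of a leaf is the product of the head probabilities along its path. If all outputs agree at some position, the heads at that position are point masses. That position can then be omitted when it has already been revealed.

Write $\mathcal S_T$ for the set of output laws and define

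$$K_T(p)=\min\Big\{K:\ p=\sum_{k=1}^K w_kQ_k,\quad w_k\ge0,\ Q_k\in\mathcal S_T\Big\}.$$

Since $\mathcal S_1$ consists of the product laws, $K_1$ is the component count in Theorem 5 of Anonymous (2026).

**Pointwise Domination.** Logarithms are natural unless marked otherwise, and $\mu_D$ denotes the marginal of $\mu$ on $D$. Put

$$\Delta_T(p)=\inf_{Q\in\mathcal S_T}\ \max_{x:\,Q(x)>0}\ \log\frac{Q(x)}{p(x)}.$$

In a finite or countable exact mixture, $w_kQ_k\le p$, so every weight is at most $e^{-\Delta_T(p)}$. The component count and the entropy of the index $W$ therefore satisfy

$$\log K_T(p)\ge\Delta_T(p),\qquad H(W)\ge\Delta_T(p). \tag{2}$$

For a function $f\ge0$, write $f(A)=\sum_{x\in A}f(x)$ and $|f|$ for its total mass. When $\theta Q\le f$, we call $x$ *tight* if $\theta Q(x)=f(x)>0$.

## 3 Bounding the Component Count

We begin by turning a bound on relative entropy into a pointwise bound for one batch (Section 3.1). We iterate this step to place a whole sampler below the target (Section 3.2). We then make the sampler tight at many strings, so that repeated subtraction terminates (Section 3.3).

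Throughout, fix an integer $1\le m\le L^{3/4}$ and set

$$\Lambda=3\cdot10^4q^2\log q,\qquad \gamma=(\Lambda/m)^{1/4},\qquad R=(26+3\log q)\gamma L. \tag{3}$$

The restriction on $m$ gives $\gamma^5L\ge\Lambda$.

### 3.1 Extracting an Independent Batch

A law can be close to a product in relative entropy and still vanish at many strings. On a suitable subset of positions, however, its marginal dominates a product law up to a small loss per token. We state this for two laws at once, as Section 3.3 will require.

**Lemma 1** (Independent batch). *Let $0<\eta\le1/2$ and let $\pi$ be a product law on $[q]^B$, with $b=|B|\ge1$. Suppose the laws $\mu^1,\mu^2$ satisfy $D_{\rm KL}(\mu^j\|\pi)\le\eta^2b/(16q)$. Then there are $D\subseteq B$ with $|D|\ge\eta b/(104q)$ and a product law $r$ on $[q]^D$ such that*

$$\mu^j_D(y)\ge e^{-13\eta|D|}\,r(y)\qquad\text{for all }y\text{ and }j=1,2.$$

*Proof sketch.* Remove the positions one at a time. A position left out of the batch is summed out. A position placed in the batch is removed by minimizing over its values. Whenever minimizing would noticeably lower the Hellinger affinity with $\pi$, summing raises it. The affinity cannot rise too far, so many positions enter the batch. The full argument is in Appendix B.1. □

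### 3.2 Placing a Sampler below the Target

Lemma 1 needs a large, weakly dependent set of positions in every context that the sampler reaches. Entropy averaging finds such a set only in typical contexts, so we use a potential that can be controlled for every outcome. For a nonnegative function $f$ on $[q]^U$, where $U\subseteq[L]$, define

$$N(f)=\max_{\pi\text{ product}}\ \sum_x f(x)\pi(x)^\gamma .$$

This functional is subadditive and satisfies $q^{-\gamma L}|f|\le N(f)\le|f|$. For $f\neq0$, fix a maximizer $\pi$ and call $\nu=f\pi^\gamma/N(f)$ the *tilted law*.

For $C\subseteq U$ and $y\in[q]^C$, write $f_y=f(y,\cdot)$ for the restriction. Call $f\ne0$ *reduced* if $N(f_y)<N(f)$ for all nonempty $C$ and all $y$. By restricting repeatedly, any $f\neq0$ can be made reduced without decreasing $N$. A sampler carries out such restrictions with point-mass heads.

**Lemma 2** (One round). *Let $f$ be reduced on $n\ge4\gamma^2L$ positions, and put $\gamma_n=\gamma\sqrt{L/n}$. Let $E_1,E_2$ be events with $\nu(E_j)\ge1/3$. Then there are a batch $D$ with $L/m\le|D|\le\gamma L$ and a product law $r$ on $[q]^D$ such that*

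$$N\big((f\mathbf 1_{E_j})_y\big)\ge\nu(E_j)\,e^{-13\gamma_n|D|}\,r(y)\,N(f)\qquad\text{for all }y\text{ and }j=1,2. \tag{4}$$

*Proof sketch.* If a few tokens predicted the others very well, fixing them would increase $N$. A reduced function has no such tokens, so a greedy choice produces a set to which Lemma 1 applies. The full argument is in Appendix B.2. □

**Theorem 3** (Pointwise domination). *Every law $p$ on $[q]^L$ admits $Q\in\mathcal S_{m+1}$ with*

$$Q(x)\le e^Rp(x)\qquad\text{for all }x.$$

*Each round of this sampler has at most $q^{\gamma L}$ possible outcomes.*

*Proof sketch.* Alternate reduction with Lemma 2, and write the last few tokens deterministically. Along every run, the factors $r(y)$ in (4) multiply to $Q(x)$. The full argument is in Appendix B.3. □

For example, let $p$ be uniform on an arbitrary set $A$ of valid strings. The sampler never leaves $A$, and it gives no string probability greater than $e^R/|A|$.

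**Corollary 4** (One index law for all targets). *Let $W$ be geometric with success probability $e^{-R}$, so that $H(W)\le R+1$. For every $p$, there are $Q_1,Q_2,\ldots\in\mathcal S_{m+1}$ with $p=\sum_k\Pr(W=k)Q_k$.*

*Proof.* Theorem 3 gives $p=e^{-R}Q_1+(1-e^{-R})p'$ for some law $p'$. Repeat with $p'$. The remaining mass tends to zero. □

Anonymous (2026) generates every target exactly from atomless shared noise. By Corollary 4, a fixed discrete source with $O_q(T^{-1/4})$ nats per token is enough once $T$ adaptive rounds are allowed.

### 3.3 Completing a Finite Mixture

The subtraction in Corollary 4 need not terminate. It also reaches very small probabilities only after many steps. For a finite bound that holds for all targets, we shrink the support of the remainder at each step.

**Theorem 5** (Exact component count). *There is a constant $C_q=O(q^{1/2}\log^{5/4}q)$ such that, for every law $p$ on $[q]^L$ and every $1\le T\le L^{3/4}$,*

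$$K_T(p)\le\exp\big(C_qL/T^{1/4}\big).$$

*Proof sketch.* It suffices to place below any $f\ge0$ a weighted sampler that is tight on an $\exp(-O_q(L/T^{1/4}))$ fraction of its support. When the positive values of $f$ are comparable, this follows from two uses of Theorem 3. Otherwise, we apply Lemma 2 to the light strings and the heavy strings together. Every outcome of the resulting batch has both a light and a heavy completion. The heavy completion absorbs surplus probability, so the sampler can continue toward the light strings with exactly the weight they need. The full argument is in Appendices B.4 and B.5. □

## 4 Quantifying the Price of Exactness

Correlated pairs are easy in two rounds because an order can separate all dependent tokens. We now use a target in which every two tokens interact weakly (Sherrington & Kirkpatrick, 1975). On $\{-1,1\}^L$, let

$$p_J(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big),\qquad J_{ij}\overset{\rm iid}{\sim}\mathcal N(0,\epsilon^2/L),\qquad \epsilon=10^{-4}. \tag{5}$$

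**Theorem 6** (Lower bound for exact generation). *There is an absolute constant $c>0$ with the following property. If $L\ge1300\,T\log(2T)$, then with probability at least $1-2e^{-L}$ over $J$,*

$$\Delta_T(p_J)\ge cL/\sqrt T.$$

*On this event, every exact mixture of $T$-round samplers for $p_J$ has at least $e^{cL/\sqrt T}$ components and index entropy at least $cL/\sqrt T$.*

*Proof sketch.* In a batch of $b$ tokens, the first half moves the conditional probabilities of the second half by order $\sqrt{b/L}$. The heads are fixed before these moves occur. Gaussian anticoncentration shows that no reveal order can cancel most of them. On a typical run the resulting errors have random signs, and their first-order effects average out. Domination must also hold on runs where the signs align, and there the errors total order $L/\sqrt T$. The full argument is in Appendix C. □

The same target serves for every $q\ge2$, since a sampler with a finite ratio to $p_J$ uses only its two symbols. Theorems 5 and 6 thus prove (1). For fixed $q$, small $\varepsilon$, and large $L$, the number of rounds needed to represent all targets with $e^{\varepsilon L}$ components lies between $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-4})$. By comparison, $O(\varepsilon^{-1})$ rounds already bring the path error down to $\varepsilon L$.

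## 5 Conclusion

Rounds can replace mixture components in the exact representation of any distribution over a fixed alphabet. A constant number of them makes the exponential rate of the component count arbitrarily small, and the optimal rate decays polynomially in the number of rounds. We have not closed the gap between the powers $1/4$ and $1/2$. Our upper bounds concern representation: the samplers use value-dependent orders and heads that differ from the true marginals, and we do not claim that they can be computed or learned efficiently.

## A Extended Related Work

**Rounds and shared randomness.** Our question generalizes the comparison in Section 4.2 of Anonymous (2026). Huang (2026) studies the two resources for uniform permutations, where the alphabet grows with the length. Zhang & Alanwar (2026) bound component counts and index entropy under conservation constraints. Li et al. (2026) construct targets on which mixtures of fixed schedules outperform deterministic adaptive policies. These works treat particular families, while Theorem 5 covers every target.

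**Lower bounds on rounds.** Wen et al. (2026) determine the rounds needed by one deterministic policy on several families, including a binary family with depth $\Theta(L/\log L)$. Wu (2026) separates the rounds needed under schedule-averaged error from those needed under output error. Theorem 6 allows exponentially many policies with arbitrary heads.

**Exact common information.** Kumar et al. (2014) introduced the least entropy of an index that makes two variables conditionally independent. Yu & Tan (2018) related its rate to divergence of order infinity and showed that it can exceed Wyner's rate for approximate generation. The link between domination and exactness in (2), and the repeated subtraction in Corollary 4, follow that literature.

**Decompositions into product measures.** Austin (2018) and Eldan (2018) decompose measures into pieces that are close to products in transportation distance or in covariance. Closeness in those senses does not yield an exact representation. Conditioning on a few coordinates to weaken dependence is the idea of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Our reduction step combines it with the practice of fixing coordinates until no further restriction helps, as in density restoration (Göös et al., 2017). Lemma 1 is a weighted relative of the lemma of Sauer (1972) and Shelah (1972), which finds a large set of coordinates on which every pattern occurs.

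## B Proof Details for the Component Count

### B.1 Summing or Minimizing a Coordinate

*Proof of Lemma 1.* Put $\rho=\eta/q$, $a=\rho/4$, and $s_i(u)=(\pi_i(u)-\rho)_+$. Then $1-\eta\le|s_i|\le1$. For $C\subseteq B$, a function $g\ge0$ on $[q]^C$, and $i\in C$, define

$$\Phi(g)=\sum_x\sqrt{g(x)\pi_C(x)},\qquad S_ig=\sum_ug(u,\cdot),\qquad M_ig=\min_{u:\,s_i(u)>0}\frac{g(u,\cdot)}{s_i(u)},$$

where $u$ is the value at position $i$. We claim that

$$\Phi(S_ig)\ge\Phi(g),\qquad(1-a)\Phi(S_ig)+a\,\Phi(M_ig)\ge\Phi(g). \tag{6}$$

It suffices to prove both inequalities with the other coordinates fixed. By homogeneity, we may assume that $g$ is a probability vector on $[q]$. The first inequality is then Cauchy–Schwarz, and it implies the second when $t=M_ig\ge1$.

If $t<1$, some $u$ with $\pi_i(u)>\rho$ has $g(u)=t(\pi_i(u)-\rho)$. The difference $\sqrt{\pi_i(u)}-\sqrt{g(u)}$ is at least $(1-\sqrt t)\sqrt{\pi_i(u)}$. It is also at least $\sqrt{\pi_i(u)}-\sqrt{\pi_i(u)-\rho}\ge\rho/(2\sqrt{\pi_i(u)})$. Multiplying the two bounds gives

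$$1-\Phi(g)=\frac12\sum_v\Big(\sqrt{\pi_i(v)}-\sqrt{g(v)}\Big)^2\ge a(1-\sqrt t),$$

which proves (6).

Start with $g^j=\mu^j$ and $D=\varnothing$. Jensen's inequality gives $\Phi(g^j)^2\ge e^{-D_{\rm KL}(\mu^j\|\pi)}\ge e^{-a\eta b/4}$. Process the positions in any order.

- If $\Phi(M_ig^j)\ge(1-\eta)\Phi(g^j)$ for both $j$, add $i$ to $D$ and apply $M_i$ to both functions.
- Otherwise apply $S_i$ to both. By (6), one affinity grows by a factor of at least $1+a\eta$, and the other does not decrease.

With $C$ denoting the unprocessed positions, both operations preserve the inequality

$$g^j(x)\prod_{i\in D}s_i(y_i)\le\mu^j_{C\cup D}(x,y).$$

At the end, each $g^j$ is a number equal to $\Phi(g^j)^2$. Put $d=|D|$, $r_i=s_i/|s_i|$, and $\theta_j=g^j\prod_{i\in D}|s_i|$. Then $\theta_jr\le\mu^j_D$, so $\theta_j\le1$. Moreover,

$$\theta_1\theta_2\ge e^{-a\eta b/2}(1+a\eta)^{2(b-d)}(1-\eta)^{6d}\ge e^{a\eta b/2-13\eta d},$$

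using $\log(1+a\eta)\ge a\eta/2$ and $\log(1-\eta)\ge-2\eta$. It follows that $d\ge ab/26$ and $\theta_j\ge e^{-13\eta d}$. □

### B.2 Selecting Weakly Dependent Positions

*Proof of Lemma 2.* The hypothesis gives $\gamma\le\gamma_n\le1/2$. Let $U$ be the set of $n$ positions. For $C\subseteq U$ and $y$ with $\nu_C(y)>0$, put

$$G_C(y)=\sum_{i\in U\setminus C}D_{\rm KL}\big(\nu_i(\cdot\mid y)\,\|\,\pi_i\big).$$

Test $N(f_y)$ with $\pi'=\bigotimes_{i\in U\setminus C}\nu_i(\cdot\mid y)$. Since $\pi_C(y)\le1$, Jensen's inequality yields

$$N(f_y)\ge N(f)\,\nu_C(y)\,\mathbb E_{Z\sim\nu(\cdot\mid y)}\Big[\Big(\frac{\pi'(Z)}{\pi_{U\setminus C}(Z)}\Big)^{\gamma}\Big]\ge N(f)\,\nu_C(y)\,e^{\gamma G_C(y)}.$$

Because $f$ is reduced, the left side is at most $N(f)$. This also holds when $C$ is empty. Taking logarithms and averaging gives

$$\mathbb E_\nu G_C(X_C)\le H(\nu_C)/\gamma\le|C|\log q/\gamma. \tag{7}$$

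Set $b=\lfloor\gamma^3L/(100q\log q)\rfloor$. From $\gamma^5L\ge\Lambda$ we get $b\ge\gamma^3L/(200q\log q)$. We also have $b\le n/2$ and $b\le\gamma L$.

Build a set $B$ of size $b$ one position at a time. When the current set $C$ has size $k$, (7) provides $i\notin C$ with

$$\mathbb E_\nu D_{\rm KL}\big(\nu_i(\cdot\mid X_C)\|\pi_i\big)\le\frac{2k\log q}{\gamma n}.$$

Add this position. The chain rule then gives

$$\tau:=D_{\rm KL}(\nu_B\|\pi_B)\le\frac{b^2\log q}{\gamma n}\le\frac{\gamma_n^2b}{100q}.$$

The last expression is at least $\gamma^5L/(2\cdot10^4q^2\log q)\ge1$.

Let $\mu^j$ be the marginal of $\nu(\cdot\mid E_j)$ on $B$. Conditioning on the bit $\mathbf 1_{E_j}$ raises the average divergence from $\pi_B$ by $I(\mathbf 1_{E_j};X_B)\le\log2$. Since $\nu(E_j)\ge1/3$,

$$D_{\rm KL}(\mu^j\|\pi_B)\le3(\tau+\log2)\le\frac{\gamma_n^2b}{16q}.$$

Lemma 1 with $\eta=\gamma_n$ now supplies $D$ and $r$, with $|D|\ge\gamma b/(104q)\ge\gamma^4L/\Lambda=L/m$. Finally, testing with $\pi_{U\setminus D}$ shows that $N((f\mathbf 1_{E_j})_y)\ge N(f)\nu(E_j)\mu^j_D(y)$. This proves (4). □

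### B.3 Iterating the Round

Suppose Lemma 2 is applied repeatedly along one run. There are at most $m$ applications, since each reveals at least $L/m$ positions. A batch chosen with $n$ positions remaining satisfies $\gamma_n|D|\le\sum_{k=n-|D|+1}^n\gamma_k$, and these ranges are disjoint for different batches. Hence

$$\sum_{\text{batches}}13\gamma_n|D|\le13\gamma\sum_{k=1}^L\sqrt{L/k}\le26\gamma L. \tag{8}$$

*Proof of Theorem 3.* Start with $f=p$. In each round, pass to a reduced restriction and write the fixed values with point-mass heads. Let $n$ be the number of positions left.

If $n\ge4\gamma^2L$, apply Lemma 2 with both events equal to the whole space. Draw $y\sim r$ in the same round and continue with $f_y$, which is nonzero by (4). Otherwise, finish in this round with a maximizer of $f$. Its value is at least $q^{-n}N(f)$, and $n\le\min(1,4\gamma^2)L\le2\gamma L$.

There are at most $m+1$ rounds, each with at most $\gamma L$ random positions. For every output $x$, (4) and (8) give

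$$p(x)\ge q^{-2\gamma L}e^{-26\gamma L}\,Q(x)\,N(p)\ge e^{-R}Q(x).\qquad\square$$

### B.4 Matching Comparable Values

**Lemma 7** (Tight points at one scale). *Suppose $f\ne0$ on $[q]^L$ takes values in $[v,2v]$ on its support $A$. Then there are $\theta>0$ and $Q\in\mathcal S_{2m+2}$ with $\theta Q\le f$ and at least $e^{-3R}|A|/(8qL^2)$ tight points.*

*Proof.* Scale so that $v=1$, and put $\theta=e^{-2R}|A|/(2qL)$. We need $\theta e^{-R}/(4L)$ tight points. If $\theta<2$, one suitably weighted point mass suffices. Assume therefore that $\theta\ge2$.

Take the sampler of Theorem 3 for the uniform law on $A$. Give each node weight $\theta$ times its probability. Each leaf lies in $A$ and weighs at most $e^{-R}/(2qL)$. A node of weight $\omega$ therefore has at least $2qLe^R\omega$ completions in $A$.

Call a node *large* if its weight is at least $2$. The root is large and no leaf is, so every run passes from a large node to a child of weight below $2$. Each node has at most $q^{\gamma L}\le e^R$ children, so there are at least $\theta e^{-R}/2$ large nodes. A path contains at most $m+1\le2L$ of them. Consequently, at least $\theta e^{-R}/(4L)$ large nodes have no large child. Their subtrees are disjoint, and we replace each subtree as follows.

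Let the node have weight $\omega$, and pick a completion $x\in A$. Every other completion differs from $x$ at a masked position. There are thus a masked position $i$ and a value $u\ne x_i$ such that the set $A'$ of completions in $A$ with value $u$ at $i$ has size at least $e^R\omega$. In one round, write $x_i$ at position $i$ with probability $f(x)/\omega$, and write $u$ otherwise.

In the first case, finish with $x$, which becomes tight. In the second case, use Theorem 3 for the uniform law on $A'$. Each point of $A'$ receives mass at most $\omega e^R/|A'|\le1$. Leaves outside the replaced subtrees also have mass at most $1$. No run uses more than $m+1+(m+1)$ rounds. □

### B.5 Matching Values across Scales

**Lemma 8** (Tight points for arbitrary values). *Put $R'=4R+(m+3)\log(3qL)$. For every nonzero $f\ge0$ on $[q]^L$, with support $A_0$, there are $\theta>0$ and $Q\in\mathcal S_{4m+2}$ with $\theta Q\le f$ and at least $e^{-R'}|A_0|$ tight points.*

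*Proof.* We build the weighted tree recursively. Each active node carries a nonempty set $A\subseteq A_0$ of completions. Write $N(A)$ for the potential of $\mathbf 1_A$ as a function of the positions not yet fixed. The root carries $A_0$. Every other active node also has a weight $\omega$ and an *anchor* $h$. The anchor is a completion of the node satisfying

$$h\notin A,\qquad f(A)\le\omega\le f(h). \tag{9}$$

**Adjusting the weight.** At a node other than the root, $A$ is covered by at most $qL$ sets $\{x_i=u\}$ with $i$ masked and $u\ne h_i$. By subadditivity, restricting to one of them retains at least a $1/(qL)$ fraction of $N(A)$. Make this restriction and then pass to a reduced restriction. At the root, perform only the reduction. Continue to write $A$ for the resulting set, and let $n$ be the number of positions not yet fixed.

The cases below specify a desired weight $0<\omega'\le f(A)$. At the root, set $\theta=\omega'$. Elsewhere, spend one round writing $u$ at position $i$ with probability $\omega'/\omega$, and $h_i$ otherwise. The latter branch finishes with $h$, whose mass is at most $\omega\le f(h)$. The former branch has weight $\omega'$ and continues as follows.

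**Few remaining positions.** If $n<4\gamma^2L$, choose $x\in A$, set $\omega'=f(x)$, and finish with $x$. This gives one tight point, and $N(A)\le q^{2\gamma L}\le e^R$.

Otherwise, let $\nu$ be the tilted law of $\mathbf 1_A$. Let $v_1$ be the least value with $\nu(f\le v_1)\ge1/3$, and $v_2$ the greatest with $\nu(f\ge v_2)\ge1/3$. Then $v_1>0$ and $\nu(v_1\le f\le v_2)\ge1/3$. Two cases remain.

**Nearby values.** Suppose $v_2<q^{2L}v_1$. Since $\nu\le1/N(A)$ pointwise, at least $N(A)/3$ points of $A$ have values in $[v_1,v_2]$. At most $2qL$ intervals of the form $[v,2v]$ cover this range. One of them contains the values of a set $A'\subseteq A$ with $|A'|\ge N(A)/(6qL)$.

Finish with the sampler that Lemma 7 gives for $f\mathbf 1_{A'}$, and take its weight as $\omega'$. This weight is at most $f(A')$. We obtain at least $e^{-3R}N(A)/(3qL)^3$ tight points.

**Separated values.** Suppose $v_2\ge q^{2L}v_1$. Apply Lemma 2 to $\mathbf 1_A$ with $E_1=\{f\le v_1\}$ and $E_2=\{f\ge v_2\}$, obtaining $D$ and $r$. Set $\omega'=v_2\le f(A)$. In one round, write the values fixed by the reduction and draw $y$ uniformly from the support of $r$, which is a product set.

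By (4), every such $y$ has completions in both $A\cap E_1$ and $A\cap E_2$. Make its node active. Its set $A_y$ consists of the former completions, and its anchor is any of the latter. Its weight lies in $[q^Lv_1,v_2]$, while $f(A_y)\le q^Lv_1$, so (9) holds. We also have

$$N(A_y)\ge\tfrac13e^{-13\gamma_n|D|}\,r(y)\,N(A). \tag{10}$$

**Counting.** The separated case occurs at most $m$ times on a path. Each occurrence and the weight adjustment after it use two rounds. A terminal case uses at most $2m+2$ more, giving $4m+2$ in total. Each leaf $x$ has mass at most $f(x)$, and distinct leaves are distinct strings. Thus $\theta Q\le f$.

Multiply (10) and the factors $1/(qL)$ along each path, and apply (8). The products of the factors $r(y)$ sum to one over the terminal active nodes. Hence the potentials of these nodes, after their restrictions, sum to at least

$$(3qL)^{-m}e^{-26\gamma L}N(A_0)\ge(3qL)^{-m}e^{-R}|A_0|.$$

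In both terminal cases, the number of tight points is at least $e^{-3R}(3qL)^{-3}$ times the potential. This proves the lemma. □

*Proof of Theorem 5.* For $T<6$, use $q^L$ point masses. Otherwise take $m=\lfloor T/6\rfloor$, so that $m\ge T/12$ and $4m+2\le T$.

Starting from $f=p$, repeatedly subtract the weighted sampler of Lemma 8. The remainder stays nonnegative, and its support size is multiplied by at most $1-e^{-R'}$ at each step. It vanishes after at most $e^{R'}L\log q+1$ steps, leaving an exact mixture.

Since $T^{5/4}\le L^{15/16}$, we have $(m+3)\log(3qL)=O(\log q)\,L/T^{1/4}$. Together with (3), this gives the stated bound. □

## C Proof Details for the Price of Exactness

### C.1 Excluding Cancellation within a Batch

Write $p=p_J$, $J_{ji}=J_{ij}$, and $\kappa=10^{-8}$. Fix a context $x_S$ and a batch $D$ disjoint from $S$, of size $b\ge20$. Let $D'$ consist of its first $\lceil b/2\rceil$ positions in index order, and let $D''$ be the rest. Then $|D''|\ge2b/5$. Put $\sigma=\epsilon\sqrt{b/L}$ and $k=\lfloor b/20\rfloor$. For $y\in\{-1,1\}^D$ and $i\in D''$, define

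$$\lambda_i(y)=\log\frac{p(X_i=1\mid x_S,y_{<i})}{p(X_i=-1\mid x_S,y_{<i})},$$

where $y_{<i}$ contains the coordinates of $y$ before position $i$.

Call the batch *degenerate* in this context if there are $y^0,\ldots,y^k\in\{-1,1\}^D$ such that, for each $1\le\ell\le k$:

(a) the vector $v^\ell=(y^\ell-y^0)_{D'}$ has Euclidean distance at least $\sqrt{b/10}$ from the span of $v^1,\ldots,v^{\ell-1}$;

(b) $|\lambda_i(y^\ell)-\lambda_i(y^0)|\le2\kappa\sigma$ for at least half of the positions $i\in D''$.

**Lemma 9** (Degeneracy is rare). *Conditional on all couplings except those between $D'$ and $D''$, the batch is degenerate with probability at most $e^{-bk}$.*

*Proof.* For $i\in D''$, let $g_i=(J_{ij})_{j\in D'}$. Couplings between two conditioned positions cancel from a conditional law. Therefore

$$\lambda_i(y)=2\langle g_i,y_{D'}\rangle+\psi_i(y),$$

where $\psi_i$ involves the rows $g_{i'}$ only for $i'>i$.

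Fix points satisfying (a), and fix the sets of positions in (b). Expose the rows in decreasing order of $i$. Within a row, expose the variables $2\langle g_i,v^\ell\rangle$ in increasing order of $\ell$. By (a), each is conditionally Gaussian with standard deviation at least $2\sigma/\sqrt{10}$.

Each constraint in (b) asks one such variable to lie in an already determined interval of length $4\kappa\sigma$. This has probability at most $3\kappa$. There are at least $bk/5$ constraints, and at most $2^{b(k+1)}2^{bk}\le8^{bk}$ choices of points and sets. The probability of degeneracy is thus at most $\big(8(3\kappa)^{1/5}\big)^{bk}\le e^{-bk}$. □

Call a head *balanced* if $r_i(1)\in[1/4,3/4]$. Write $p_i$ for the conditional law of $X_i$ under $p$, given the context and the earlier coordinates of the batch.

**Lemma 10** (Fixed heads miss the conditionals). *Suppose the batch is not degenerate and has at most $b/20$ unbalanced heads. Let $Y$ be any random element of $\{-1,1\}^D$ with $Y_{D'}\sim\bigotimes_{j\in D'}r_j$. Evaluating $p_i$ at $Y_{<i}$, we have*

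$$\mathbb E\sum_{i\in D'':\ r_i\text{ balanced}}|p_i(1)-r_i(1)|\ \ge\ \frac{\kappa\sigma b}{4800}.$$

*Proof.* Call $y$ *matched* if $\lambda_i(y)$ is within $\kappa\sigma$ of $\log(r_i(1)/r_i(-1))$ for at least three quarters of the positions in $D''$. Any two matched points satisfy (b).

We first show that $Y$ is unmatched with probability at least $1/20$. We may assume that a matched point $y^0$ exists. Add matched points satisfying (a) for as long as possible. The batch is not degenerate, so fewer than $k$ are added. Every matched $y$ then has $(y-y^0)_{D'}$ at distance less than $\sqrt{b/10}$ from a fixed subspace of dimension less than $k$.

Let $P$ be the orthogonal projection onto that subspace, and put $Z=\|(I-P)(Y-y^0)_{D'}\|^2$. Balanced coordinates have variance at least $3/4$, so independence gives

$$\mathbb EZ\ge\sum_{j\in D'}\operatorname{Var}(Y_j)(1-P_{jj})\ge\frac34\Big(\frac b2-\frac b{20}-\frac b{20}\Big)=\frac{3b}{10}.$$

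Since $Z\le4b$, we obtain $\Pr(Z\ge b/10)\ge1/20$. On this event $Y$ is unmatched.

An unmatched point has more than $|D''|/4\ge b/10$ positions at which the log odds differ by more than $\kappa\sigma$. At least $b/20$ of them have balanced heads. The logistic function has derivative at least $1/12$ on $[-1-\log3,\,1+\log3]$, and $\kappa\sigma\le1$. Each such position therefore contributes at least $\kappa\sigma/12$. □

### C.2 Aligning the Errors along a Run

*Proof of Theorem 6.* We first establish two properties of $J$.

For fixed $x$, the exponent in (5) is a centered Gaussian with variance at most $\epsilon^2L/2$. Outside an event of probability $2^Le^{-4L}\le e^{-L}$, it is at most $2\epsilon L$ for all $x$. The normalizing constant is at least $2^L$ by Jensen's inequality. Hence

$$p(x)\le2^{-L}e^{2\epsilon L}\qquad\text{for all }x. \tag{11}$$

Call a batch *long* if its size is at least $L/(4T)$. For a long batch, the hypothesis on $L$ gives $k\ge k_0:=\lfloor L/(80T)\rfloor\ge4\log(4T)+4$.

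Fix a string $x$, an ordered partition of $[L]$ into $T$ possibly empty batches, and a collection of long batches of total size greater than $L/4$. The context of each batch is the restriction of $x$ to the earlier batches. Degeneracy of a batch does not involve couplings inside an earlier batch. We may therefore apply Lemma 9 successively, integrating out the couplings of the earliest chosen batch first. All the chosen batches are degenerate with probability at most $e^{-k_0L/4}$.

There are at most $2^LT^L2^T\le(4T)^L$ such choices. Outside an event of probability $e^{-L}$, it follows that

$$\text{for every string and partition, long degenerate batches contain at most }L/4\text{ positions.} \tag{12}$$

Fix $J$ satisfying (11) and (12). Take any $Q\in\mathcal S_T$ and put $M=\max_x\log(Q(x)/p(x))$. We may assume $M\le\epsilon L$, since the conclusion otherwise holds for any $c\le\epsilon$.

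Define a test run that follows the sampler's choices of batches and heads, drawing each batch in index order. At a position $i\in D''$ with a balanced head, with probability $\epsilon$ it writes a value $u$ satisfying $r_i(u)\ge p_i(u)$. In all other cases it draws from $r_i$. Its output $X$ lies in the support of $Q$, and the chain rule along the realized order gives

$$\log\frac{Q(X)}{p(X)}=\sum_i\log\frac{r_i(X_i)}{p_i(X_i)}. \tag{13}$$

At an unmodified position, the summand has conditional mean $D_{\rm KL}(r_i\|p_i)\ge0$. At a position in $D''$ with a balanced head, its conditional mean is at least

$$\epsilon\log\frac{r_i(u)}{p_i(u)}\ge\epsilon\,|r_i(1)-p_i(1)|.$$

Let $V$ count the unbalanced heads on the run. The conditional mean of $\log(2r_i(X_i))$ is at least $-\epsilon$ for a balanced head. For an unbalanced head it equals $\log2-H(r_i)\ge1/8$. By (11),

$$\tfrac18\,\mathbb EV-\epsilon L\le\mathbb E\log\big(2^LQ(X)\big)\le M+2\epsilon L\le3\epsilon L.$$

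Batches in which more than one twentieth of the heads are unbalanced contain at most $20V$ positions. The mean of this bound is at most $640\epsilon L\le L/4$.

Batches that are not long contain at most $L/4$ positions, and (12) accounts for at most another $L/4$. In expectation, at least $L/4$ positions thus lie in long batches to which Lemma 10 applies. Whether a batch qualifies is determined before it is drawn, and the test run draws its first half from the heads. Long batches have $\sigma\ge\epsilon/(2\sqrt T)$. Taking expectations in (13) gives

$$M\ge\epsilon\cdot\frac{\kappa}{4800}\cdot\frac{\epsilon}{2\sqrt T}\cdot\frac L4.$$

This proves the bound on $\Delta_T(p_J)$ with $c=\epsilon^2\kappa/38400$. The statements about mixtures follow from (2). □
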